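# Linear functional regression with fixed design: an elementary proof of consistency

Claude

*Autonomous unpublished manuscript*

**Summary**

Cuevas, Febrero and Fraiman estimate the operator of a functional linear model by interpolating the averages of $m_n$ blocks of observations, the smallest of size $k_n$. They state that the estimator converges completely when $k_n/(m_n\log m_n)\to\infty$. That statement can fail for very unequal blocks, and we prove a corrected form of it. Under their assumptions on the errors and the design, complete convergence holds if $m_n/k_n\to0$ and $\sum_n\exp(-\delta k_n)<\infty$ for every $\delta>0$. The series condition is automatic for blocks of comparable size, and a Gaussian model shows that it cannot be weakened. The probabilistic part of the proof uses only the multinomial formula and Markov's inequality.

*Some key words:* Complete convergence; Fixed design; Functional regression; Linear operators; Moment method.

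## 1. Introduction

### 1.1 Consistency under fixed design: some background

In many experiments the input is a curve chosen by the experimenter and the output is another curve, observed with noise. If the dependence is linear, the unknown parameter is an operator between function spaces. Ramsay and Silverman (1997) describe the practical side of such models. For asymptotic results with random inputs see, e.g., Crambes and Mas (2013) and Imaizumi and Kato (2018).

Fixed inputs are treated by Cuevas, Febrero and Fraiman (2001), hereafter CFF. They split the sample into $m_n$ blocks, the smallest of size $k_n$, and interpolate the block averages. Their main result (Theorem 1) asserts that, under the assumptions recalled in Section 2, the resulting estimator $\hat T_n$ converges completely to the true operator $T$ whenever

$$\frac{k_n}{m_n\log m_n}\to\infty. \tag{1}$$

Complete convergence means that $\sum_nP\{\|\hat T_n-T\|>\eta\}<\infty$ for every $\eta>0$.

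Their proof, the only one known to us, bounds the random part of the error through the largest averaged error. It then applies Yurinskii's (1976) exponential inequality for Hilbert spaces to each block and estimates a product of probabilities. This reduces the theorem to

$$\sum_n m_n\exp(-\delta k_n/m_n)<\infty\quad\text{for every }\delta>0. \tag{2}$$

The last step infers (2) from (1). That inference is not valid when $m_n$ and $k_n$ both grow slowly.

### 1.2 The aim of this paper

We give a short proof in which no concentration inequality is quoted. We work with the sum of the squared norms of the averaged errors, rather than with their maximum. Its moments are controlled by one consequence of the multinomial formula, used first within the blocks and then across them.

The theorem of CFF cannot be proved exactly as printed, since Section 4 gives a counterexample. The missing hypothesis is

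**(S)** $\ \sum_n\exp(-\delta k_n)<\infty$ for every $\delta>0$.

This is the least possible correction to the condition on the blocks. For a given sequence of blocks satisfying (1), the assertion of CFF holds for all admissible designs and errors if and only if (S) holds (Theorems 1 and 2). Every case in which (2) is true is covered. For blocks of comparable size nothing has to be added, and the logarithm in (1) is never needed.

The technique is classical. Bounding even moments by discarding the terms with an unrepeated index is the usual moment method; see Tao (2012, Section 2.1). Hsu (2020) presents a scalar bound of this kind under factorial moment conditions and attributes it to R. Kannan. Our inequality (9) is a moment form, with a crude constant, of the Hilbert space inequalities of Yurinskii (1976) and Pinelis and Sakhanenko (1986). We prove it, but claim no novelty for it.

The closest precedent for arguing at two levels is Proposition 1 of Arlot, Celisse and Harchaoui (2019). These authors control a weighted sum of squared block averages of bounded errors by combining the inequalities of Pinelis–Sakhanenko and Bernstein. Chen and Yang (2021) treat general quadratic forms in sub-Gaussian errors. The errors considered here need not be bounded or sub-Gaussian.

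## 2. The setting. Basic assumptions

The assumptions in this section are those of CFF.

### 2.1 The model

We observe

$$Y_{jn}=Tx_{jn}+e_{jn},\qquad j=1,\ldots,n, \tag{3}$$

where the $x_{jn}\in L^2[a,b]$ are not random and $T:L^2[a,b]\to L^2[c,d]$ has a square integrable kernel $\beta$. Writing $\beta_t=\beta(\cdot,t)$, this means

$$(Tx)(t)=\langle x,\beta_t\rangle,\qquad \int_c^d\|\beta_t\|^2\,dt<\infty. \tag{4}$$

The errors are random elements of $L^2[c,d]$ subject to the following condition.

**(E1)** For each $n$, the errors $e_{1n},\ldots,e_{nn}$ are independent with mean zero. There are constants $\sigma\ge0$ and $A>0$ such that $E\|e_{jn}\|^2=\sigma^2$ and $E\|e_{jn}\|^l\le \frac{l!}{2}\sigma^2A^{l-2}$ for all integers $l\ge2$.

They need not be identically distributed. With $K=\max\{A,\sigma\}$, all that we use of the moment conditions is

$$E\|e_{jn}\|^l\le l!\,K^l,\qquad l=0,1,2,\ldots \tag{5}$$

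### 2.2 The design

For each $n$, the set $\{1,\ldots,n\}$ is partitioned into blocks $J_{1n},\ldots,J_{mn}$, where $m=m_n\to\infty$. Block $J_{in}$ has $k_{in}$ elements, and $k_n=\min_ik_{in}\to\infty$. We often drop the index $n$.

Let $\bar x_i$, $\bar Y_i$ and $\bar e_i$ be the averages of the inputs, responses and errors over $J_{in}$, so that $\bar Y_i=T\bar x_i+\bar e_i$. Let $\mathcal H_n$ be the span of $\bar x_1,\ldots,\bar x_m$. We assume:

**(D1)** $\mathcal H_n\subset\mathcal H_{n+1}$ for all $n$, and $\bigcup_n\mathcal H_n$ is dense in $L^2[a,b]$.

**(D2)** There is $a_0>0$ such that, for all $n$, every eigenvalue of the Gram matrix $G_n=(\langle\bar x_i,\bar x_j\rangle)_{i,j\le m}$ is at least $a_0$.

Denote by $\Pi_n$ the orthogonal projection onto $\mathcal H_n$. Condition (D1) gives $\Pi_nx\to x$ for every $x$. Condition (D2) says that $a_0\sum_i\lambda_i^2\le\|\sum_i\lambda_i\bar x_i\|^2$ for all real $\lambda_1,\ldots,\lambda_m$.

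## 3. The interpolation estimator: strong consistency

The estimator $\hat T_n$ of CFF is the linear operator that sends each $\bar x_i$ to $\bar Y_i$ and vanishes on $\mathcal H_n^\perp$. Its error is measured in the operator norm. Note that (1) implies the hypothesis $m_n/k_n\to0$ of the next result.

**Theorem 1.-** *In the model (3), (4), assume (E1), (D1), (D2) and $m_n/k_n\to0$. Then for every $\eta>0$ there is $\delta>0$ such that, for all large $n$,*

$$P\{\|\hat T_n-T\|>\eta\}\le\exp(-\delta k_n). \tag{6}$$

*Hence $\|\hat T_n-T\|\to0$ in probability. If (S) also holds, the convergence is complete.*

**Proof:** We shall use the following observation twice. If $U_1,\ldots,U_r$ are independent nonnegative variables with $EU_j^l\le l!\,\gamma^l$ for $l=0,\ldots,p$, then

$$E(U_1+\cdots+U_r)^p\le\gamma^p\,r(r+1)\cdots(r+p-1). \tag{7}$$

Indeed, the multinomial expansion consists of $\binom{r+p-1}{p}$ terms $p!\prod_jU_j^{l_j}/l_j!$, and each has expectation at most $p!\,\gamma^p$.

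*Step 1: reduction to a sum of squares.* Put $Z_n=\sum_{i=1}^m\|\bar e_i\|^2$. Given $x$ with $\|x\|\le1$, write $\Pi_nx=\sum_i\lambda_i\bar x_i$. Then $\sum_i\lambda_i^2\le1/a_0$ by (D2), and

$$(\hat T_nx-Tx)(t)=\sum_i\lambda_i\bar e_i(t)-\langle x,\beta_t-\Pi_n\beta_t\rangle .$$

The Cauchy–Schwarz inequality, applied to each of the two terms, gives

$$\|\hat T_n-T\|\le\sqrt{Z_n/a_0}+\rho_n,\qquad\text{where }\ \rho_n^2=\int_c^d\|\beta_t-\Pi_n\beta_t\|^2\,dt. \tag{8}$$

The integrand is at most $\|\beta_t\|^2$ and tends to zero by (D1). Thus $\rho_n\to0$ by dominated convergence.

*Step 2: one block.* With $C=27K^2$, we claim that

$$E\|\bar e_i\|^{2q}\le q!\,(C/k_n)^q,\qquad q=1,\ldots,k_n. \tag{9}$$

To see this, expand

$$k_{in}^{2q}\,\|\bar e_i\|^{2q}=\sum_{j_1,\ldots,j_{2q}\in J_{in}}\langle e_{j_1},e_{j_2}\rangle\cdots\langle e_{j_{2q-1}},e_{j_{2q}}\rangle .$$

Each term is bounded in absolute value by the integrable variable $\|e_{j_1}\|\cdots\|e_{j_{2q}}\|$. A term in which some index $j$ occurs exactly once is linear in $e_j$, so it has mean zero by independence. Any other term involves at most $q$ distinct indices, which therefore lie in some subset $I\subset J_{in}$ with exactly $q$ elements. There are at most $k_{in}^q/q!$ such subsets. By (5) and (7), with $r=q$ and $p=2q$,

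$$k_{in}^{2q}\,E\|\bar e_i\|^{2q}\le\sum_{I}E\Big(\sum_{j\in I}\|e_j\|\Big)^{2q}\le\frac{k_{in}^q}{q!}\,K^{2q}\,\frac{(3q)!}{q!}\le q!\,(Ck_{in})^q .$$

The last inequality holds because the multinomial coefficient $(3q)!/(q!)^3$ is at most $3^{3q}$. Since $k_{in}\ge k_n$, (9) follows.

*Step 3: all the blocks.* The variables $\|\bar e_i\|^2$ are independent. By (9), we may apply (7) to them with $r=m$ and $\gamma=C/k_n$, obtaining

$$EZ_n^p\le\Big(\frac{C(m+p-1)}{k_n}\Big)^p,\qquad p=1,\ldots,k_n. \tag{10}$$

Given $\eta>0$, take $\varepsilon=a_0\eta^2/4$, $\delta=\min\{1,\varepsilon/(6C)\}$ and $p=\lceil\delta k_n\rceil\le k_n$. For large $n$ we have $\rho_n\le\eta/2$ and $m\le\delta k_n$, so that $m+p-1\le2\delta k_n$. Then (8), Markov's inequality and (10) give

$$P\{\|\hat T_n-T\|>\eta\}\le P\{Z_n>\varepsilon\}\le(2C\delta/\varepsilon)^p\le3^{-p}\le\exp(-\delta k_n).$$

This is (6). The bound tends to zero, and it is summable under (S). ∎

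**Remark 1.-** Condition (S) holds whenever $k_n/\log n\to\infty$. Suppose that the blocks have comparable sizes, that is, $\max_ik_{in}\le Mk_n$ for a constant $M$. Then $m_n/k_n\to0$ gives $n\le Mm_nk_n\le Mk_n^2$ for large $n$, so (S) is automatic. This includes the design of repeated observations of CFF, whose blocks are equal.

**Remark 2.-** Condition (2), on which the original proof rests, implies both of our conditions on the blocks. The terms of its series tend to zero, which forces $k_n/m_n\to\infty$, and they dominate the terms of the series in (S). So Theorem 1 gives complete convergence in every case reached by that proof.

**Remark 3.-** Theorem 1 also holds for the $L^2$ distance between the kernels. The kernel of $\hat T_n$ is $\hat\beta_n(s,t)=\sum_ix_i^*(s)\bar Y_i(t)$, where $\{x_i^*\}$ is the basis of $\mathcal H_n$ dual to $\{\bar x_i\}$. Hence

$$\hat\beta_n(\cdot,t)-\Pi_n\beta_t=\sum_i\bar e_i(t)\,x_i^* .$$

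The Gram matrix of the $x_i^*$ is $G_n^{-1}$, so this function has squared norm at most $\sum_i\bar e_i(t)^2/a_0$. Integrating in $t$ shows that $\|\hat\beta_n-\beta\|_{L^2}$ obeys the bound (8). Steps 2 and 3 are unchanged.

## 4. The block sizes: necessity of the conditions

### 4.1 A converse result

Take any sequence of partitions as in Section 2.2. We suppose that $m_n$ is nondecreasing, as (D1) and (D2) require. Let $\{v_i\}$ be an orthonormal basis of $L^2[a,b]$, let $\psi\in L^2[c,d]$ have norm one, and let $g$ and the $g_{jn}$ be independent standard normal variables. Define

$$x_{jn}=v_i\ \text{ for }j\in J_{in},\qquad e_{jn}=g_{jn}\psi. \tag{11}$$

Then (D1) and (D2) hold, with $a_0=1$. So does (E1), with $\sigma=A=1$, because $Eg^2=1$, $E|g|^3\le3$ and $E|g|^{l+2}=(l+1)E|g|^l$.

**Theorem 2.-** *For the design and errors (11), every operator (4), every $n$ and every $\eta>0$,*

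$$P\{\|\hat T_n-T\|>\eta\}\ge\tfrac14\exp(-\eta^2k_n). \tag{12}$$

*Thus, in this model, complete convergence implies (S).*

**Proof:** Choose $i$ with $k_{in}=k_n$. Then $\|\hat T_n-T\|\ge\|(\hat T_n-T)v_i\|=\|\bar e_i\|$, which is distributed as $|g|/\sqrt{k_n}$. For $u\ge0$, integrate the normal density over $[u,u+1]$ and use $(u+1)^2/2\le u^2+1$ to get

$$P\{|g|>u\}\ge\sqrt{2/\pi}\,\exp(-u^2-1)\ge\tfrac14\exp(-u^2).$$

Now take $u=\eta\sqrt{k_n}$. ∎

**Remark 4.-** The condition $m_n/k_n\to0$ cannot be weakened for equal blocks. In that case, under (11), the squared norm of the restriction of $\hat T_n-T$ to $\mathcal H_n$ is distributed as $\chi^2_{m_n}/k_n$. Since $\chi^2_m/m\to1$ in probability, even convergence in probability requires $m_n/k_n\to0$.

### 4.2 A counterexample

For $n\ge55$ let $m_n=\lfloor\sqrt{\log n}\rfloor\ge2$, and use a single block for smaller $n$. Put $m_n^2$ indices in each of the first $m_n-1$ blocks and all the remaining indices in the last. Since $m_n^3\le n$, we have $k_n=m_n^2\le\log n$.

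Condition (1) holds, because $k_n/(m_n\log m_n)=m_n/\log m_n\to\infty$. So the model (11) satisfies every hypothesis of Theorem 1 of CFF. However, (12) gives

$$P\{\|\hat T_n-T\|>1\}\ge\frac1{4n},\qquad n\ge55,$$

and the convergence is not complete. These events are independent, so almost sure convergence also fails, by the second Borel–Cantelli lemma.
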